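# Gradient dynamics of multi-neuron autoencoders on orthogonal data: SGD learns one datapoint per neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

We study constant step-size SGD with batch size one on a weight-tied ReLU autoencoder with $k$ neurons, trained on $m$ orthonormal datapoints with no bias and no penalty. For $k=1$ it is known that SGD selects a single datapoint. We prove feature selection at every width. From a small initialization, with probability tending to one, SGD learns datapoints one at a time and aligns every initially active neuron with a single datapoint. If all neurons are initially active and we add $k$ perturbations much smaller than the initialization, it learns $\min(k,m)$ distinct datapoints. For $k\le m$ it then converges exactly to a global minimum whose neurons are $k$ distinct datapoints. Both the sampling and the small initialization matter: full-batch gradient descent can converge to mixtures from the same starting point, and some mixed global minima attract SGD itself.

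## 1. Introduction and Related Work

The reconstruction loss of an autoencoder does not determine what its individual neurons represent. Among solutions of equal loss, some assign one feature to each neuron and others mix many. Sparse autoencoders use penalties or thresholds to favor the first kind. A basic question about implicit bias is whether the optimizer can do this unaided.

For one ReLU neuron and orthonormal data, [1] showed that gradient descent (GD) learns a mixture of datapoints and conjectured that stochastic gradient descent (SGD) learns a single one. Ghosh, Frei, Ha and Yu [2] proved this for randomly sampled mini-batches. One neuron cannot learn a dictionary, however, and [1] left the multi-neuron case open. That case is different in kind. A single neuron never changes its activation pattern, so it reduces to a linear autoencoder. Several neurons compete for datapoints, change their activation patterns, and follow a discontinuous gradient past many saddles.

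In this work we describe SGD from small initialization at every width. The trajectory visits a sequence of states in which each neuron is either almost zero or almost a multiple of one datapoint. Between consecutive states one new datapoint is learned, either by recruiting unused neurons or by splitting a group of parallel ones. To our knowledge, this is the first proof that sampling noise selects individual features in a ReLU autoencoder with more than one neuron.

Earlier guarantees for dictionary recovery by autoencoders work near the dictionary [6, 7] or adapt biases to enforce sparsity [8]. Mean-field and high-dimensional analyses describe the learning of principal subspaces [9, 10]. Saddle-to-saddle dynamics has been proved for gradient flow in scalar-output ReLU networks on orthogonal inputs [3, 4] and in diagonal networks [5]. In those settings the data and initialization fix the order of events. Here all datapoints are symmetric, and sampling separates them.

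We also use several older ideas. Plateaus caused by duplicated neurons go back to [12], and random passage through a network of saddles is studied for smooth diffusions in [11]. Our probabilistic tools are growth rates of positive random matrices [14] and Erdős's antichain argument [13]. Occasional perturbations are a standard way to leave saddles [15].

## 2. Main Results

### 2.1. Setting

Let $a_1,\dots,a_m\in\mathbb R^n$ be orthonormal. The neurons are the columns $w_1,\dots,w_k$ of $W\in\mathbb R^{n\times k}$, and

$$f(x;W)=\sum_{l=1}^k w_l\,\phi(\langle w_l,x\rangle),\qquad \mathcal L_i(W)=\tfrac12|a_i-f(a_i;W)|^2,\qquad \mathcal L=\frac1m\sum_{i=1}^m\mathcal L_i .$$

Here $\phi(t)=t^+=\max(t,0)$ and $\phi'(0)=0$.

We initialize at $W(0)=\sigma Z$, where $Z$ is any fixed matrix whose columns have nonzero inner products with all the datapoints. A Gaussian matrix almost surely qualifies. Put $\Lambda=\log(1/\sigma)$. We consider three algorithms with constant step size $\alpha$.

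- **(GD)** $W(t+1)=W(t)-\alpha\nabla\mathcal L(W(t))$.
- **(SGD)** $W(t+1)=W(t)-\alpha\nabla\mathcal L_{i_t}(W(t))$, with $i_t$ independent and uniform on $[m]$.
- **(PSGD)** SGD, with independent $\mathcal N(0,\sigma^4)$ noise added to the weights at the $k$ times $\lceil\Lambda^2\rceil,\dots,k\lceil\Lambda^2\rceil$ only.

We work in an orthonormal basis extending the data, so that $w_{il}=\langle a_i,w_l\rangle$. Write $r_j$ for the rows of $W$, and let $M_{ji}=\langle r_j,r_i^+\rangle$ and $D_i=\operatorname{diag}(\mathbf 1[r_i>0])$. An SGD step on $a_i$ is

$$r_j'=r_j-\alpha M_{ji}r_i^+\quad(j\ne i),\qquad r_i'=r_i+2\alpha(1-|r_i^+|^2)r_i^+-\alpha\sum_{j\ne i}M_{ji}D_ir_j. \tag{1}$$

A neuron is *live* if it is initially positively correlated with some datapoint. Other neurons never receive a gradient. Let $k_+$ be the number of live neurons.

**Definition 1.** A *pure state* consists of a set $I\subseteq[m]$ of *learned* datapoints, disjoint nonempty *blocks* $B_i\subseteq[k]$ for $i\in I$, and unit vectors $h_i\in\mathbb R^k$ that are positive on $B_i$ and zero elsewhere. Its weight matrix has rows $r_i=h_i$ for $i\in I$, and all other rows are zero.

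In a pure state every nonzero neuron is a positive multiple of one datapoint, and $f(x;W)=\sum_{i\in I}a_i\phi(\langle a_i,x\rangle)$.

### 2.2. Convergence behavior on a toy example

For intuition, take $k=m=n=2$ and $Z>0$. Near the origin, row $i$ is multiplied by about $1+2\alpha$ whenever $a_i$ is sampled. Leaving the origin takes $\Theta(\Lambda)$ steps, and by then the two sample counts differ by about $\sqrt\Lambda$. One datapoint therefore captures both neurons while the other row is still tiny.

The resulting state is a saddle. The small row develops one positive and one negative entry, grows, and detaches one neuron from the pair. The main difficulty at general width is to show that such events happen one at a time.

### 2.3. Full Batch Gradient Descent

Small initialization alone does not produce pure states. Call a neuron *private* to $a_i$ if it is initially positively correlated with $a_i$ and with no other datapoint. The following result is proved in Appendix A.

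**Proposition 2.** *Let $n=m\ge2$. Suppose that the multiset of columns of $Z$ is invariant under permutations of the datapoints, and contains a private neuron and a column with at least two positive entries. There are $\alpha_0,c>0$ such that, for $\alpha\le\alpha_0$ and all small $\sigma$, GD converges to a zero-loss solution in which some neuron has inner product at least $c$ with two different datapoints.*

An example is a large Gaussian sample together with all its coordinate permutations.

GD also fails for $m\ge 2k$ and Gaussian $Z$, with a positive probability independent of $\sigma$. Suppose each datapoint activates exactly one neuron and each neuron is activated at least twice. The neurons then decouple, and each converges to a mixture by [1, Theorem 2 and Lemma 13].

### 2.4. Stochastic Gradient Descent

Our two main theorems are proved in Appendix B. In both, $\sigma\to0$ with all other parameters fixed.

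**Theorem 3 (Feature selection at every width).** *Fix $n,m,k,Z$, a step size $0<\alpha\le1/4$, and $K\ge3$. There are $c,C>0$ such that, with probability $1-O(\Lambda^{-c})$, the first $\Lambda^K$ steps of SGD divide into alternating plateaus and transitions with the following properties.*

1. *On each plateau, $W(t)$ stays within $\exp(-\Lambda^c)$ of one pure state. The first of these states is $0$.*
2. *Each transition lasts at most $\Lambda^{1/6}$ steps and adds exactly one datapoint to the learned set. In particular there are at most $\min(k,m)$ transitions.*
3. *At all plateau times after $C\Lambda$, every live neuron belongs to a block and has norm at least $c$. Moreover, each live neuron was initially positively correlated with some learned datapoint.*

Theorem 3 allows several neurons to share a datapoint while another datapoint remains unlearned. The perturbations of PSGD rule this out.

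**Theorem 4 (Exact recovery).** *Theorem 3 also holds for PSGD. In addition, with probability $1-O(\Lambda^{-c})$, PSGD has learned $\min(k_+,m)$ datapoints by time $C\Lambda^2$. If $k_+\le m$, then with the same probability the live neurons converge geometrically, as $t\to\infty$, to $k_+$ distinct datapoints.*

A Gaussian neuron is live with probability $1-2^{-m}$ and private to a given datapoint with probability $2^{-m}$. Averaging over $Z$ gives the following.

**Corollary 5.** *Let $Z$ have independent standard Gaussian entries and let $\alpha\le 1/4$.*

1. *If $k\le m$, then with probability $(1-2^{-m})^k-o(1)$ the neurons of PSGD converge to $k$ distinct datapoints. For $k=m$ this is the whole dictionary.*
2. *If $k\ge2^m\log(m/\delta)$, then with probability at least $1-\delta-o(1)$ unperturbed SGD comes within $o(1)$ of a pure state with $I=[m]$ in $O(\Lambda)$ steps.*

Under the hypotheses of Proposition 2 every datapoint has a private neuron. So from the same initialization, both GD and unperturbed SGD fit all the data, but only SGD aligns its neurons with individual datapoints.

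### 2.5. Loss Landscape

The matrix of reconstructions has rank at most $k$, so $\mathcal L\ge(m-k)^+/2m$. A pure state has loss $(m-|I|)/2m$. The limits in Corollary 5(1) are therefore global minima.

For one neuron, SGD selects a datapoint almost surely [2]. The next result, proved in Appendix C, shows that this fails for several neurons.

**Proposition 6.** *Let $k=m=n=3$ and let $J$ be the all-ones matrix. Then $W^\circ=(J-2I_3)/\sqrt2$ has zero loss. For small $\alpha$, SGD started in a neighborhood of $W^\circ$ converges to it with probability at least $1/2$.*

Each neuron of $W^\circ$ responds equally to two datapoints. A Gaussian initialization of any fixed scale lands in this neighborhood with positive probability, so feature selection cannot hold with probability one.

## 3. Conclusion

We have shown that sampling noise makes a ReLU autoencoder of any width learn individual datapoints from small initialization. With $k$ vanishing perturbations, a network with $k\le m$ live neurons converges exactly to a pure global minimum.

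The results have three limitations. They are asymptotic in $\sigma$, and the proof gives no useful bound on how small $\sigma$ must be. They concern batch size one and orthogonal data. Finally, for unperturbed SGD we control any polynomial of the training time $\Lambda$, rather than all time, and we do not exclude stalling at a pure state with duplicated neurons. We expect that the perturbations in Theorem 4 are unnecessary, but have not proved it.

## Appendix A. Proofs for Section 2.3

Put $\eta=\alpha/m$. Constants in this appendix depend only on $Z$. GD preserves the symmetry, so $M_{ii}=\mu$ and $M_{ij}=\nu$ for all $i\ne j$. Let $e=1-\mu$ and $\chi=\sum_lw_{1l}^+w_{2l}^+$, so that $\nu\le\chi\le\mu$. The coordinates of each column $w$ obey

$$w_i'=w_i+2\eta e\,w_i^+-\eta\nu\sum_{j\ne i}\big(w_j^++\mathbf 1[w_i>0]\,w_j\big). \tag{2}$$

**Leaving the origin.** Let $g_t=\sigma(1+2\eta)^t$, and let $t_0$ be the first time that $g_t$ exceeds a small constant. Summing the cubic terms gives $W(t)=g_tZ^+-\sigma Z^-+O(g_t^3)$ up to $t_0$. Hence $\nu\ge cg_t^2$ once $g_t\ge C\sigma$.

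Negative entries remain negative. Before that time this holds because $g_t^3\ll\sigma$, and afterwards it holds by (2). So at $t_0$ we have $e\ge0$ and $\nu\ge c$, and a neuron private to $a_1$ has the form $(y,-x_2,\dots,-x_m)$ with $y\ge c$ and $x_j>0$.

**The region $e,\nu\ge0$ is invariant.** Suppose that $e,\nu\ge0$ on $[t_0,t]$. There the private neuron satisfies

$$y'=(1+2\eta e)y+\eta\nu\sum_jx_j,\qquad x_j'=x_j+\eta\nu y,\qquad y\le1 .$$

The first equation bounds $\sum\eta e$. The second bounds $\sum\eta\nu$ until $x_2$ reaches $1$, and the first bounds it afterwards. Thus $\sum\eta(e+\nu)\le C$, and (2) gives $\|W(t)\|\le C$. For small $\eta$, (2) now yields $\nu'\ge(1-C\eta)\nu\ge0$ and

$$\mu'\le(1+2\eta e)^2\mu-2\eta\nu(m-1)(\chi+\nu)+C\eta^2\nu^2\le(1+2\eta e)^2\mu\le1 .$$

**The limit.** Since $\sum\eta(e+\nu)<\infty$, the iterates converge, and $e=\nu=0$ in the limit. The loss is then zero. The inequality $\nu'\ge(1-C\eta)\nu$ gives $\sum\eta\nu\ge c$, so $x_2\ge c$ in the limit. Finally, $\nu=0$ means that $\chi=\sum_lw_{2l}^-w_{1l}^+\ge x_2y\ge c$. All positive entries are at most $1$, so some neuron has $w_{1l},w_{2l}\ge c$. ∎

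## Appendix B. Proofs for Section 2.4

### B.1. Conventions and linear modes

We discard the neurons that are not live. We also insert idle steps: the *symbols* $i_t$ are uniform on $\{0,1,\dots,m\}$, and the symbol $0$ does nothing. With overwhelming probability this slows time by a factor of at most $3$. Since $K$ is arbitrary, it suffices to treat this chain. Let $N_j(s,t)$ count the symbols $j$ in $[s,t)$.

Constants $c,C>0$ may depend on everything except $\sigma$. A quantity is *negligible* if it is at most $\exp(-\Lambda^c)$. Put

$$T=\Lambda^K,\qquad q=\lceil C_0\log\Lambda\rceil,\qquad L=\lceil\log^2\Lambda\rceil .$$

Multiplication by $\Lambda^C$ or $e^{CL}$ preserves negligibility.

We only meet *admissible* pure states, in which each $h_i$ is proportional on $B_i$ to some row of $Z$. There are finitely many, so the weights $\pi_l=h_{il}^2$, $l\in B_i$, are bounded below.

A *mode* with parameter $p\in[0,1)$ and symbols $j\ne i$ is a process $(U,V)$ in the cone $0<(1-p)U\le V\le U$. With $\beta=\alpha(2-p)$, it evolves by

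$$j:\ (U,V)\mapsto\big((1+\beta)U,\ V+\beta(1-p)U\big),\qquad i:\ (U,V)\mapsto\big((1-\alpha)U+\alpha V,\ V\big), \tag{3}$$

and other symbols do nothing. Both maps have nonnegative coefficients and preserve the cone. If $p=0$ then $U=V$, and only $j$ moves the mode. We use only the finitely many parameters $p=\sum_{l\in A}\pi_l$ with $A\subsetneq B_i$.

The next two lemmas are proved in Section B.7.

**Lemma 7.** *There are rates $\lambda_p>0$, nonincreasing in $p$, such that for every $\kappa>0$ the following event $\mathcal G$ has probability $1-O(1/\Lambda)$. For all $0\le s\le t\le2T$:*

1. *if $t-s\ge q$, every two-letter word occurs in $[s,t)$;*
2. *every mode satisfies $|\log(U_t/U_s)-\lambda_p(t-s)|\le\kappa(t-s)+C\log\Lambda$;*
3. *$(1+\alpha)^{N_j(s,t)}(1-\alpha)^{N_i(s,t)}\le\Lambda^Ce^{-c(t-s)}$ for all $i\neq j$.*

**Lemma 8.** *Let $\Lambda^c\le\theta\le\Lambda$. Start two modes at a stopping time with $U\le e^{-\theta/2}$, and suppose that some symbol moves one of them but not the other. The probability that $\mathcal G$ holds and both modes satisfy $|\log U|\le\theta^{1/4}$ at a common time $t\le T$ is $O(\theta^{-1/4})$.*

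From now on $\kappa$ is a sufficiently small constant, and we work on $\mathcal G$.

### B.2. Neurons that are still small

For a row $j$ and a neuron $l$, define

$$g_j=\sigma(1+2\alpha)^{N_j(0,t)},\qquad P_l=\{j\le m:Z_{jl}>0\},\qquad \mu_l=\max_{j\in P_l}g_j,\qquad s_l=\max_{j\notin P_l}|w_{jl}| .$$

**Lemma 9.** *Suppose that $\|W\|_{\rm op}\le2$ and $|w_l|$ is negligible at all times up to $t\le2T$. Then $w_{jl}/g_j-Z_{jl}$ is negligible for $j\in P_l$. For $j\notin P_l$,*

$$|w_{jl}'|\le(1+2\alpha)^{\mathbf 1[i_t=j]}|w_{jl}|+Cs_l\max_{i\le m,\,j'\ne i}|M_{j'i}|+C\mu_l^2. \tag{4}$$

**Proof.** Symbols other than $j$ do not increase $|r_j|$. The symbol $j$ multiplies $r_j$ by the symmetric matrix $I_k+\alpha D_j\big((2-|r_j^+|^2)I_k-W^\top W\big)D_j$, whose norm is at most $1+2\alpha$. Hence $|r_j|\le Cg_j$.

By (1), each step multiplies a positive $w_{jl}$ by $(1+2\alpha)^{\mathbf 1[i_t=j]}$, up to an error $C|r_j||w_l|$. Dividing by $g_j$ and summing proves the first claim.

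For (4), split the terms of (1) according to whether the other row $j'$ lies in $P_l$. If it does, the term is $O(|r_{j'}|^2)=O(\mu_l^2)$. ∎

### B.3. Dynamics on a plateau

Suppose that at a stopping time $t_0$ the iterate is within $\varepsilon$ of an admissible pure state, where $\varepsilon\ge\sigma^{1/2}$ is negligible. Let $F$ be the set of *free* neurons, meaning those in no block. We divide each unlearned row $j\in[m]\setminus I$ into *units*:

- for each $i\in I$, a *block unit* $(j,B_i)$, with coordinates $u_l=w_{jl}/w_{il}$ for $l\in B_i$;
- if $F\ne\emptyset$, a *free unit* $(j,F)$, with coordinates $u_l=w_{jl}$ for $l\in F$.

The *size* $z_t$ of a unit is the maximum of $\varepsilon$ and of all its $|u_l|$ over $[t_0,t]$. Let $x_t$ and $\omega_t$ be the largest and second largest sizes, with missing values set to $\varepsilon$. The largest unit is the *leader*.

The *grid times* are $t_0,t_0+L,t_0+2L,\dots$. For a large constant $R$ and $1\le\nu\le R$, define

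$$\theta_\nu=(\log1/\varepsilon)^{10^{-\nu}},\qquad \tau_\nu=\text{the first grid time at which }x_t\ge e^{-\theta_\nu}.$$

Throughout this subsection $t\le\min(\tau_R,T)$, so $x_t$ is negligible. For a block unit put

$$S=\sum_l\pi_lu_l,\qquad P=\sum_l\pi_lu_l^+,\qquad p=\sum_{u_l>0}\pi_l,\qquad H=\max_lu_l-S .$$

**Lemma 10.** *For $i\in I$ write $r_i=\rho_i+o_i$, where $\rho_i$ is the part of $r_i$ on $B_i$.*

1. *The vectors $o_i$ and the rows $j>m$ are $O(\omega)$, and $|r_i|\le1+O(\omega)$. Also $\rho_i=h_i+O(x)$, and $\rho_i=h_i+O(\omega)$ if the leader is not on $B_i$.*
2. *Up to an error $O(x(z+\omega))$ per step, a block unit $(j,B_i)$ evolves by*
$$i:\ u_l\mapsto u_l-\alpha S,\qquad j:\ u_l\mapsto u_l+\alpha\mathbf 1[u_l>0](2u_l-P), \tag{5}$$
*and a free unit evolves by $j:u\mapsto u+2\alpha u^+$. Other symbols contribute only errors. The errors are also $O(x|r_j|)$.*

**Proof.** Rows $j>m$ never grow. We argue by induction on $t$, assuming that $o=(o_i)_{i\in I}$ and all $\rho_i-h_i$ have norm at most $x^{2/3}$.

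A product of entries from two different units is $O(x\omega)$. So by (1), a symbol $i\in I$ gives

$$o'=o-\alpha\sum_{i'\in I\setminus\{i\}}\langle v_{ii'},o\rangle v_{ii'}+O(x^{2/3}|o|+x\omega), \tag{6}$$

where the array $v_{ii'}$ has $h_i$ in row $i'$ and $D_ih_{i'}$ in row $i$. Other symbols contribute only the error term. For fixed $i$ the arrays $v_{ii'}$ have disjoint supports and $|v_{ii'}|^2\le2$, so the main part of (6) does not increase $|o|$. Hence $|o|=O(\varepsilon+Tx\omega)=O(\omega)$.

Let $x_{(i)}$ be the largest size of a unit on $B_i$, or $\varepsilon$ if there is none. Up to $O(\omega^2+x_{(i)}^2)$ per step, $\rho_i$ changes only under the symbol $i$, which multiplies it by $1+2\alpha(1-|\rho_i|^2)$. This map preserves direction and brings the norm closer to $1$. Therefore $|\rho_i-h_i|=O(\varepsilon+T\omega^2+Tx_{(i)}^2)$. This gives both bounds on $\rho_i$ and closes the induction.

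Only the symbol $i$ can increase $|r_i|$. It fixes the nonpositive coordinates, and it maps $r_i^+$ to a vector on the remaining coordinates of norm at most $(1+2\alpha(1-|r_i^+|^2))|r_i^+|\le\max(1,|r_i^+|)$. So $|r_i'|^2\le\max(|r_i|^2,1+|o|^2)$, which proves part 1.

For part 2, part 1 shows that $M_{ji}-S$ and $M_{ij}-P$ are $O(x(z+\omega))$. In (1), every row other than $i$ and $j$ contributes $O(x\omega)$ to the unit. The term containing $|r_j^+|^2$ and the change in the denominators $w_{il}$ contribute $O(xz)$. Each of these errors is a product of $O(|r_j|)$ and $O(x)$. The free unit is treated in the same way, without the row $i$. ∎

In particular $x$, $\omega$, and any size $z\ge x^{2/3}\omega$ change by a bounded factor per step.

We record three properties of the exact maps (5).

- **(F1)** $|u_l-S|\le CH$, because $H=\sum_l\pi_l(\max u-u_l)$.
- **(F2)** The symbol $i$ fixes $H$ and multiplies $S$ by $1-\alpha$. The symbol $j$ increases $S$ by $\alpha(2-p)P\le\alpha S^++CH$. Indeed $P=S$ if $p=1$, and $P\le CH$ if $p<1$.
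- **(F3)** The symbol $j$ never decreases $H$, and it multiplies $H$ by at least $1+c$ when $S\ge-H/2$. Indeed $H'=(1+2\alpha)H$ if $p=1$. In general, $P\le p(\max u)^+$ gives $H'-H\ge\alpha(1-p)(2-p)(\max u)^+$.

Let $\mathrm{err}_t$ denote the error at step $t$. Then (F1), (F2) and Lemma 7(3) give

$$|u_t|\le\Lambda^C\Big(e^{-c(t-s)}|u_s|+\max_{s\le t'\le t}e^{-c(t-t')}\big(H_{t'}+\mathrm{err}_{t'}\big)\Big). \tag{7}$$

Very small units may be dominated by errors, and we make no attempt to follow them. Call a unit *strong* if $z\ge\max(x^{1/2}\omega,\varepsilon^{1/2})$.

For a block unit, let $A(t)$ be the set of $l$ with $u_l>0$ throughout $[t-q,t]$. An interval is *calm* for the unit if $A$ is constant on that interval and the preceding $q$ steps. For a free unit, every interval is calm.

**Lemma 11.** *Suppose a unit is strong throughout $[s,t]$.*

1. *For a block unit on $B_i$, the set $A$ is nonincreasing on $[s-q,t]$, and $\emptyset\ne A\ne B_i$. On calm subintervals, $u_l\le-\Lambda^{-C}z$ for $l\notin A$.*
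2. *Put $(U,V)=(P/p,\,P/p-S)$ for a block unit. Put $U=V=\max u$ and $p=0$ for a free unit. On a calm subinterval, $\Lambda^{-C}z\le U\le z$, and $(U,V)$ follows the mode (3) up to a factor $1+o(1)$.*

**Proof.** Call a quantity *tiny* if it is a negligible multiple of the current $z$. At every time in $[s-3L,t]$, both $\varepsilon$ and the sum of all errors since $t_0$ are tiny.

For a free unit, the negative parts are then tiny and $(\max u)^+$ is nondecreasing up to tiny errors. This gives the claim.

For a block unit, (F2) shows that $S^-$ is tiny. By (F3), $H$ is within a tiny amount of its past maximum. So (7), applied from $t_0$, gives $H\ge\Lambda^{-C}z$. Hence $\max u\ge\Lambda^{-C}z$ and $P\ge\Lambda^{-C}z$. Each symbol $j$ raises $S$ by at least $\alpha P$, and this symbol occurs every $q$ steps. Therefore $S\ge\Lambda^{-C}z$ on $[s-2L,t]$.

Suppose $u_l\le0$ at some time in this range. The symbol $j$ lowers any coordinate in $(0,P/2)$, so $u_l^+$ stays tiny until the next symbol $i$. Each symbol $i$ lowers $u_l$ by $\alpha S$, which far exceeds the errors of $q$ steps. Thus, from $q$ steps later until $t$, we have $u_l\le-\Lambda^{-C}z$. It follows that $A$ is nonincreasing and contains the index of the largest coordinate.

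The coordinates cannot all stay positive for $L$ steps. If they did, each symbol $j$ would multiply $H/S$ by $(1+2\alpha)/(1+\alpha)$ and no symbol would decrease it, up to negligible relative errors. There are at least $cL$ symbols $j$ in $L$ steps, whereas $\Lambda^{-C}\le H/S\le C$ when all coordinates are positive. So $A\ne B_i$.

On a calm interval $p$ is constant, and (5) becomes (3). The point $(U,V)$ is in the cone because $0\le S\le P$. The errors are negligible relative to both coordinates. Since (3) has nonnegative coefficients, they accumulate to a factor $1+o(1)$. ∎

Define the *rate* $\lambda(t)$ of a strong unit as $\lambda_p$, where $p=\sum_{l\in A(t)}\pi_l$ for a block unit and $p=0$ for a free unit. The rate is nondecreasing while the unit is strong. The set $A$ changes at most $k$ times. Hence Lemmas 7 and 11 show that a unit that is strong on $[s,s+L]$ satisfies

$$(\lambda(s)-2\kappa)L\le\log(z_{s+L}/z_s)\le(\lambda(s+L)+2\kappa)L. \tag{8}$$

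### B.4. Leaving a plateau

Call $\tau_\nu$ *clean* if, with $\theta=\theta_\nu$, the following hold at that time.

- We have $\omega\le e^{-\theta^2}$.
- If the leader is a block unit, its coordinates form two nonempty groups, one with $u_l\ge e^{-2\theta}$ and one with $u_l\le-e^{-2\theta}$. Within each group the coordinates differ by at most $e^{-\theta^2}$.

**Lemma 12.** *If $R$ is large enough, then with probability $1-O(\Lambda^{-c})$ either $\tau_R>T$ or one of $\tau_1,\dots,\tau_R$ is clean.*

**Proof.** At each $\tau_\nu\le T$, start the mode of every unit for which the formulas in Lemma 11(2) define one. For each block unit in row $j$ and each nonzero difference of two of its coordinates, also start a mode with $p=0$ and symbol $j$ from $|u_l-u_{l'}|$. All these modes start below $e^{-\theta_\nu/2}$.

Lemma 8 applies to the modes of two different units. If their rows differ, use the symbol of one row. Otherwise, use the learned symbol belonging to one of the blocks. That learned symbol also separates the mode of a block unit from the modes of its differences. Since $\theta_{\nu+1}^2=\theta_\nu^{1/5}$, with probability $1-O(\Lambda^{-c})$,

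$$\text{no such pair started at }\tau_\nu\text{ has both values of }U\text{ in }[e^{-3\theta_{\nu+1}^2},1]\text{ at a time }\tau_{\nu+1}\le T. \tag{9}$$

Assume (9) and $\tau_R\le T$. Call the intervals $[\tau_\nu,\tau_{\nu+1}]$ *windows*. From $\tau_1$ on, the leader at a grid time is strong for the next $L$ steps. So (8) gives

$$\log(1/x_t)\ge\tfrac12\lambda_{\min}(\tau_R-t)\quad\text{for grid times }t\in[\tau_1,\tau_R], \tag{10}$$

where $\lambda_{\min}$ is the smallest rate.

*Step 1: one unit separates from the others.* Suppose, for a contradiction, that $\omega_{\tau_\nu}>e^{-\theta_\nu^2}$ for all $\nu\le R-2k-2$.

Define the *deficit* of a pair of units with sizes $z,\tilde z$ as $\log\big(x\omega/(z\tilde z)\big)\ge0$. From $\tau_1$ on, both units are strong whenever the deficit is at most $\frac12\log(1/x)$. If it is at most $\frac14\log(1/x)$ at a grid time, they are strong on both adjacent grid intervals.

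At a grid time $t$, let $\bar\lambda(t)$ be the sum of the rates of the two largest units. Applying (8) to the top pair at $t$, and then to the top pair at $t+L$, gives

$$(\bar\lambda(t)-4\kappa)L\le\log\frac{x_{t+L}\,\omega_{t+L}}{x_t\,\omega_t}\le(\bar\lambda(t+L)+4\kappa)L. \tag{11}$$

The values of $\bar\lambda$ lie in a fixed finite set, so for small $\kappa$ this forces $\bar\lambda$ to be nondecreasing. For large $R$ it is therefore constant on some $4k+1$ consecutive windows.

Follow backwards the pair that is on top at the end $t^*$ of these windows. As long as this pair is strong, its rates sum to at most $\bar\lambda$. By (8) and (11), its deficit at a grid time $t$ is at most $8\kappa(t^*-t)$. By (10), this is at most $\frac14\log(1/x_t)$ when $\kappa\le\lambda_{\min}/64$. Backward induction now shows that both units are strong on all $4k+1$ windows.

Their sets $A$ change at most $2k$ times in total, and each change spoils at most two windows. So some window $[\tau_\nu,\tau_{\nu+1}]$ is calm for both units. At its end, both sizes are at least $x^{1/2}\omega\ge e^{-2\theta_{\nu+1}^2}$. By Lemma 11(2), this contradicts (9).

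*Step 2: the coordinates of the leader form two groups.* By Step 1, $\omega_{\tau_\nu}\le e^{-\theta_\nu^2}$ for some $\nu\le R-2k-2$. If the leader is a free unit, we are done. Otherwise let it be $(j,B_i)$.

By (10), $\tau_R-\tau_\nu\le C\theta_\nu$. So $\omega\le e^{-\theta_\nu^2/2}$ until $\tau_R$, and the leader does not change. One of the next $2k+1$ windows, say $[\tau_{\nu'},\tau_{\nu'+1}]$, is calm for it.

A step on a datapoint $a$ multiplies every active column by the same matrix $I_n+\alpha(a\varrho^\top+\varrho a^\top)$, where $\varrho=a-f(a;W)$. For $l\in B_i$, the entries of $w_l$ outside rows $i,j$ are $O(\omega)$. On rows $i,j$, the matrix is $I_2+O(x)$ for the symbol $i$ and $\operatorname{diag}(1,1+2\alpha)+O(x)$ for the symbol $j$. Other symbols change these two entries by $O(\omega)$.

So two slopes $u_l,u_{l'}$ of the same sign undergo the same fractional linear map, up to $O(\omega)$. Consequently

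$$(u_l-u_{l'})'=(1+2\alpha)^{\mathbf 1[i_t=j,\ l\in A]}(1+O(x))(u_l-u_{l'})+O(\omega).$$

Over the window, the additive errors contribute at most $e^{-\theta_\nu^2/3}$. Differences outside $A$ therefore remain below $e^{-\theta_{\nu'}/2}\le e^{-\theta_{\nu'+1}^2}$. Differences inside $A$ follow their $p=0$ modes, so by (9) they end below $e^{-\theta_{\nu'+1}^2}$. Lemma 11 supplies the lower bounds on $|u_l|$. Thus $\tau_{\nu'+1}$ is clean. ∎

**Lemma 13.** *Let $\tau_\nu\le T$ be clean and put $\theta=\theta_\nu$. Suppose that every free neuron satisfies the hypotheses of Lemma 9 and has $s_l\le\mu_l$. After $\lceil\theta^{3/2}\rceil$ more steps, $W$ is negligibly close to an admissible pure state with one more learned datapoint. During these steps $\|W\|_{\rm op}\le2$, and the neurons that remain free have norm at most $e^{-\theta^2/2}$.*

**Proof.** We construct a matrix $\widetilde W$ within $Ce^{-\theta^2}$ of $W(\tau_\nu)$ and run (1) from it with the same symbols. Its rows are those of the old pure state, except as specified below. Lemma 10(1) gives the required closeness for the unspecified rows.

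*Recruitment.* Suppose the leader is $(j,F)$, and put $B_j=\{l\in F:Z_{jl}>0\}$. For $l\in F\setminus B_j$ we have $j\notin P_l$. Lemma 9 then gives $\mu_l=O(\omega)$, so $|w_{jl}|\le s_l=O(\omega)$. In particular $B_j\ne\emptyset$.

Let $\tilde r_j=yv$ be the restriction of $r_j$ to $B_j$, with $|v|=1$. By Lemma 9, $v$ is negligibly close to the normalized restriction of row $j$ of $Z$. Only the symbol $j$ moves $\widetilde W$, and it acts by $y\mapsto y(1+2\alpha(1-y^2))$. So $y$ comes within $e^{-\theta}$ of $1$ in $O(q\theta)$ steps, and stays there.

*Splitting.* Suppose the leader is $(j,B_i)$, with positive group $A$. Let $v_1$ and $v_2$ be the normalized restrictions of $\rho_i$ to $B_i\setminus A$ and to $A$. Since the time is clean, we may take

$$\tilde r_i=\frac{\rho_i}{\max(1,|\rho_i|)}=\mathsf av_1+\mathsf bv_2,\qquad \tilde r_j=-\mathsf cv_1+\mathsf dv_2 .$$

Here $\mathsf a,\mathsf b$ are bounded below, and $e^{-3\theta}\le\mathsf c,\mathsf d=o(1)$. By Lemma 14 below, this form persists, and $(\tilde r_i,\tilde r_j)$ comes within $e^{-\theta}$ of $(v_1,v_2)$ in $O(q\theta)$ steps. By Lemma 10, $v_1$ and $v_2$ are negligibly close to normalized restrictions of $h_i$.

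*Comparison.* The only part of (1) that is not locally Lipschitz is the factor $D$. For a symbol $i'$, it contributes $\alpha(D_{i'}-\widetilde D_{i'})\sum_{j'\ne i'}\widetilde M_{j'i'}\tilde r_{j'}$ to the difference of the two updates.

This sum vanishes except in the splitting case with $i'\in\{i,j\}$. In that case it is supported on $B_i$, where the entries of $\tilde r_i$ and $\tilde r_j$ have modulus at least $e^{-C\theta^{3/2}}$ throughout. By induction the signs agree on $B_i$, and $\|W-\widetilde W\|\le e^{C\theta^{3/2}-\theta^2}\le e^{-\theta^2/2}$. Finally, $\|\widetilde W\|_{\rm op}^2\le3$. ∎

### B.5. Proof of Theorem 3

We show by induction that each plateau reaches a stopping time $t_0$ with three properties.

- The iterate is within a negligible $\varepsilon\ge\sigma^{1/2}$ of an admissible pure state.
- So far, $\|W\|_{\rm op}\le2$ and every neuron that is still free has been negligible.
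- Every free neuron satisfies $s_l\le\mu_l^{1+\gamma}$, where $\gamma=4^{-|I|}/3$.

**The first plateau.** Take $t_0=\lfloor\Lambda/(3\lambda_0)\rfloor$. By Lemma 7, $\sigma^{0.7}\le g_j(t_0)\le\sigma^{0.6}$ for $j\le m$. The bound $|r_j|\le Cg_j$ lets us take $\varepsilon=\sigma^{1/2}$. Entries outside $P_l$ have moved by at most $\Lambda^C\sigma^{1.8}$, so those in data rows are still negative. Hence $s_l\le C\sigma\le\mu_l^{4/3}$.

**Along a plateau.** By Lemma 10, $W$ stays within $O(x)$ of the pure state until $\min(\tau_R,T)$, and the off-diagonal entries of $M$ are $O(x)$. For small $\kappa$, Lemma 7 gives

$$(1+2\alpha)^{N_j(s,t)}\le\Lambda^C\big(\mu_l(t)/\mu_l(s)\big)^{1+\gamma}.$$

Let $\Gamma$ be the supremum of $s_l/\mu_l^{1+\gamma}$ from $t_0$ to the current time. Unrolling (4) yields $\Gamma\le\Lambda^C(1+x\Gamma)$, so $\Gamma\le2\Lambda^C$. Since $\mu_l$ is negligible, $s_l\le\mu_l^{1+\gamma/2}$ for every free neuron.

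**Through a transition.** End the plateau at the first clean time. By Lemma 12, with probability $1-O(\Lambda^{-c})$ either such a time occurs or the plateau lasts until $T$. Lemma 13 then leads to the next pure state in $\lceil\theta^{3/2}\rceil\le\Lambda^{1/6}$ steps. A neuron that remains free has $\mu_l\le Ce^{-\theta^2/2}$, so (4) gives

$$s_l\le e^{C\theta^{3/2}}\mu_l^{1+\gamma/2}\le\mu_l^{1+\gamma/4}.$$

This closes the induction. There are at most $k$ transitions, so all exponents stay bounded below and the failure probabilities sum to $O(\Lambda^{-c})$. This proves parts 1 and 2.

While neuron $l$ is free, $\mu_l$ is negligible. By Lemma 7 this is impossible after time $C\Lambda$. A neuron stops being free only when it is recruited by some $j\in P_l$, and learned datapoints stay learned. Admissibility gives the lower bound on the norms. This proves part 3. ∎

### B.6. Proof of Theorem 4

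With overwhelming probability, all perturbations have norm at most $\Lambda\sigma^2$. They do not activate discarded neurons. They occur after the last free neuron has been recruited, so Lemma 9 is no longer needed. They are smaller than the errors $x\omega\ge\sigma$ and $e^{-\theta^2}$ allowed above. Thus Theorem 3 holds for PSGD. The only estimate lost is the error bound $O(x|r_j|)$ at a perturbed step, and that bound has not yet been used.

**Plateaus cannot stall.** Consider a plateau with no free neurons and $|I|<\min(k_+,m)$. Some row $j\le m$ is unlearned, and some block contains two neurons $l,l'$. Let $X=|r_j|$, and let $H$ now denote the largest value of $H$ among the units of row $j$.

Between perturbations the errors are $O(xX)$, and they can be absorbed in (7). This gives

$$X_t\le\Lambda^{C_1}\Big(e^{-c(t-s)}X_s+\max_{s\le t'\le t}e^{-c(t-t')}H_{t'}\Big). \tag{12}$$

Suppose that $X_s\le\Lambda^{C_2}H_s$ at some time $s$, for a constant $C_2$. By (12), later errors are negligible relative to the running maximum of $H$. By (F3), $H$ then stays within a factor $1-o(1)$ of this maximum, so $X\le\Lambda^CH$. After $L$ steps, (F2) shows that every unit of the row has $S^-\le H/4$. From then on, (F3) multiplies $H$ by at least $1+c$ every $q$ steps. These conclusions hold until the next perturbation or the end of the plateau.

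Now suppose that the plateau contains $\Lambda^2/3$ steps on each side of a perturbation. If $X\le\Lambda^{C_1+1}H$ at some time in the earlier stretch, the previous paragraph applies. If not, the maximum in (12) can be absorbed and $X$ decays exponentially. In both cases $X\le\Lambda^CH+\sigma^3$ just before the perturbation. Hence $X\le\Lambda^C(H+\sigma^2)$ just after it.

With probability $1-O(1/\Lambda)$, the perturbation leaves $|u_l-u_{l'}|\ge\sigma^2/\Lambda$. Then $H\ge c\sigma^2/\Lambda$ and $X\le\Lambda^CH$. So $H$ would exceed $1$ within $O(q\Lambda)$ steps, which is impossible on a plateau.

Each perturbation is therefore within $\Lambda^2/3$ steps of a transition, until $|I|=\min(k_+,m)$. These transitions are distinct, so $k$ perturbations suffice.

**Exact convergence.** Let $k_+\le m$. At time $C\Lambda^2$ the perturbations are over, and $W$ is at a negligible distance $\delta$ from a pure state whose blocks are singletons. Let $\xi_i=|\rho_i|-1$. Up to $O(\delta^2)$, the update (1) acts as follows.

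- The symbol $i\in I$ multiplies $\xi_i$ by $1-4\alpha$.
- For $j\notin I$ and $B_i=\{l\}$, the symbol $i$ multiplies $w_{jl}$ by $1-\alpha$, and the symbol $j$ multiplies it by $1$ or $1+\alpha$.
- The array $o$ follows (6), so the symbol $i$ lowers $|o|^2$ by at least $\alpha\sum_{i'}\langle v_{ii'},o\rangle^2$.

If $y$ and $y'$ are the two entries of $o$ that link $i$ and $i'$, then

$$\langle v_{ii'},o\rangle^2+\langle v_{i'i},o\rangle^2=(y'+y^+)^2+(y+y'^+)^2\ge c(y^2+y'^2).$$

Define

$$\Phi=\sum_{i\in I}|\xi_i|^{1/2}+|o|^{1/2}+\sum_{j\notin I}\sum_l|w_{jl}|^{1/2}.$$

Since $\sqrt{1+\alpha}+\sqrt{1-\alpha}<2$, we obtain $\mathbb E[\Phi'\mid W]\le(1-2c)\Phi+C\Phi^2$. This is at most $(1-c)\Phi$ while $\Phi$ is below a small constant $\Phi_0$.

Restart the clock, and stop when $\Phi$ exceeds $\Phi_0$. Then $(1-c)^{-t}\Phi_t$ is a nonnegative supermartingale. It stops with negligible probability, and otherwise $\Phi_t\to0$ geometrically. ∎

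### B.7. Auxiliary Results

**Proof of Lemma 7.** Let $Y(s,t)$ be the value of $\log U_t$ for the mode started from $(1,1)$ at time $s$. In the cone, $(1-p)(U,U)\le(U,V)\le(U,U)$ coordinatewise. So from any starting point, $\log(U_t/U_s)=Y(s,t)+O(1)$.

Hence $Y$ is additive over adjacent intervals up to $O(1)$, and $\mathbb EY(0,t)/t$ has a limit $\lambda_p$. The limit is positive because $V$ never decreases and each symbol $j$ multiplies it by at least $1+\beta(1-p)$. It is nonincreasing in $p$ because the coefficients in (3) are.

For part 2, cut $[s,t]$ into pieces of a large constant length. Apply Hoeffding's inequality to their independent bounded values of $Y$, and take a union bound over $s$ and $t$. Part 3 follows in the same way from $\log(1-\alpha^2)<0$. Part 1 is a union bound, with $C_0$ large. ∎

**Proof of Lemma 8.** Let the symbol $\iota$ move the second mode but not the first. Let $\tau$ be the first time that the first mode has $\log U\ge-\theta^{1/4}$. It occurs at least $c\theta$ steps after the start. On $\mathcal G$, any common time as in the statement lies within $C\theta^{1/4}$ steps of $\tau$. So it suffices to bound the probability that the second mode has $|\log U_\tau|\le C\theta^{1/4}$.

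Condition on the sequence in which both $\iota$ and $0$ are replaced by $\star$. This determines $\tau$, and the hidden symbols are independent fair bits. Let $j,i$ be the symbols of the second mode. We select certain stars among the first $c\theta$ steps.

- If $\iota=j$, select all stars. Changing $0$ to $j$ multiplies both coordinates by at least $1+c$.
- If $\iota=i$, then $p>0$. Cut time into triples and select the centers of the triples $j\star j$. After the first $j$ we have $U-V\ge cU$, so changing $0$ to $i$ multiplies $U$ by at most $1-c$. After the second $j$, both coordinates have been multiplied by at most $1-c'$.

With probability $1-e^{-c\theta}$, at least $c\theta$ stars are selected. Condition also on the unselected bits. Because (3) has nonnegative coefficients, flipping any selected bit from $0$ to $\iota$ moves $\log U_\tau$ by at least a constant, always in the same direction.

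The outcomes for which $\log U_\tau$ lies in a given short interval thus form an antichain. By Sperner's theorem, an antichain in $\{0,1\}^N$ has at most $\binom N{\lfloor N/2\rfloor}$ elements, so this event has probability $O(\theta^{-1/2})$. Summing over $O(\theta^{1/4})$ intervals completes the proof. ∎

In the last lemma, $a,b,c,d$ stand for the scalars $\mathsf a,\mathsf b,\mathsf c,\mathsf d$ of Lemma 13, and $\delta$ denotes positive constants.

**Lemma 14 (Splitting).** *Let $v_1,v_2$ be nonnegative unit vectors with disjoint supports. Let $r_i=av_1+bv_2$ and $r_j=-cv_1+dv_2$, and let all other rows vanish on these supports. Suppose that initially $a,b\ge\delta$, $a^2+b^2\le1$, and $e^{-3\theta}\le c,d=o(1)$.*

*Then this form persists, with $a^2+b^2\le1$ and $c^2+d^2\le2$, and each step multiplies each variable by at least $1/4$. On $\mathcal G$, after $O(q\theta)$ steps, $(a,b,c,d)$ is and remains within $e^{-\theta}$ of $(1,0,0,1)$.*

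**Proof.** Put $N=a^2+b^2$, $s=bd-ac$ and $\gamma=1+2\alpha(1-N)$. Only the symbols $i$ and $j$ move these rows, and (1) reads

$$i:\quad a'=\gamma a+\alpha sc,\quad b'=\gamma b-\alpha sd,\quad c'=c+\alpha sa,\quad d'=d-\alpha sb,$$

$$j:\quad b'=b(1-\alpha d^2),\quad d'=d\big(1+\alpha(2-2d^2-b^2)\big).$$

*Invariants.* Suppose that all four variables are positive, $N\le1$, $c<a$ and $c^2+d^2\le2$. Substituting $s$ shows that each variable is multiplied by at least $1/4$.

Under $i$, the sum $c^2+d^2$ does not increase, and

$$N'=\gamma^2N-\alpha s^2\big(2\gamma-\alpha(c^2+d^2)\big)\le(\gamma^2-2\gamma\alpha^2s^2)N\le1. \tag{13}$$

Moreover,

$$a'^2-c'^2=(\gamma^2-\alpha^2s^2)(a^2-c^2)+(\gamma-1)c\big((\gamma+1)c+2\alpha sa\big).$$

The last term is nonnegative, because $\gamma\ge1$ and $sa\ge-c$. Under $j$, $N$ decreases and $d'\le\max(d,1)$. So the invariants persist, and

$$Q=\frac{a^2-c^2}{N}=1-\frac{b^2+c^2}{N}$$

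never decreases.

Under $i$ we have $a'\ge a(1+\alpha(2-3N))$. So $a$ can decrease only when $N>2/3$, and then $a^2\ge 2Q/3$. Hence $a\ge\delta$ at all times.

*Growth.* Let $\Delta=ad+bc$ and $E=\Delta/\sqrt N$. Under $i$ we have $\Delta'=(\gamma-\alpha^2s^2)\Delta$, so $E'\ge E$ by (13). Also $d'\ge\alpha a\Delta\ge\delta E'$.

Under $j$ there are two cases. If $d\le1/4$, then $\Delta'\ge\Delta+\alpha ad/2$. If $d>1/4$, then $E'\ge a/16\ge\delta_1$ for a constant $\delta_1$.

Thus $\min(E,\delta_1)$ never decreases, and each occurrence of the word $ij$ multiplies it by $1+\delta$ until it reaches $\delta_1$. This takes $O(q\theta)$ steps. Afterwards $d\ge\delta$ after every symbol $i$. The symbol $j$ increases $d$ when $d\le1/2$, so $d$ stays bounded below.

*Separation.* Each symbol $i$ now gives $b'\ge b/2+\alpha acd\ge\delta(b+c)$ and $c'\le b+c$. Hence $b'^2\ge\delta(b'^2+c'^2)$. A symbol $j$ that follows it lowers $N$ by at least $\delta b'^2$, and so raises $Q$ by at least $\delta(1-Q)$. After another $O(q\theta)$ steps, $b^2+c^2\le e^{-2\theta}$ at all later times.

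Finally, up to errors $O(b^2+c^2)$, the variables $a$ and $d$ follow $y\mapsto y(1+2\alpha(1-y^2))$ under $i$ and $j$ respectively. This map multiplies $|y-1|$ by $|1-2\alpha y(1+y)|$, which is bounded away from $1$ on $[\delta,\sqrt2]$. Another $O(q\theta)$ steps finish the proof. ∎

## Appendix C. Proofs for Section 2.5

The positive part of $W^\circ$ is $(J-I_3)/\sqrt2$, and $(J-2I_3)(J-I_3)=2I_3$. So the loss at $W^\circ$ is zero. No entry of $W^\circ$ vanishes, so the residual map $W\mapsto W(W^+)^\top-I_3$ is smooth nearby. We show that its derivative is injective.

Let $X$ be in the kernel, and let $Y$ be its off-diagonal part. Then $X(J-I_3)+(J-2I_3)Y^\top=0$, which gives

$$X=-\tfrac12(J-2I_3)Y^\top(J-2I_3).$$

Write $R_i$, $C_i$ and $\Sigma$ for the row sums, column sums and total sum of $Y$. For $i\ne j$,

$$Y_{ij}+2Y_{ji}=R_j+C_i-\Sigma/2 .$$

Summing over all six pairs gives $\Sigma=0$. Summing over $j\ne i$ then gives $R_i=0$, and summing over $i\ne j$ gives $C_j=0$. So $Y_{ij}=-2Y_{ji}=4Y_{ij}$, and therefore $Y=0$ and $X=0$.

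The Hessian of $\mathcal L$ at $W^\circ$ is thus positive definite, and every $\nabla\mathcal L_i$ vanishes there. In a neighborhood of $W^\circ$,

$$\mathbb E\big[\|W'-W^\circ\|_F^2\mid W\big]\le(1-c\alpha+C\alpha^2)\|W-W^\circ\|_F^2 .$$

For small $\alpha$ the factor is less than $1$. The stopped supermartingale argument of Section B.6 gives convergence with probability at least $1/2$ from a smaller neighborhood. ∎
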